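# The exact relationship between compression and error in Algebraic Machine Learning

Claude

*Autonomous unpublished manuscript*

**An algebraic learner compresses its training examples into atoms. For images described by $C$ constants, Martin-Maroto and de Polavieja derived that a randomly picked model with compression ratio $\kappa$ has, at worst, test error $\frac{\ln 3}{2}\,C/\kappa$. Here we lower the leading constant to $\frac{\ln 2}{2}$, for any number of atoms and examples. We prove that, at low error and with a growing but subexponential number of atoms, no method of choosing one model of that size does better. A vote among many models does better, and we find its limit too: the least worst-case error of any learner is asymptotically $\frac14\,C/\kappa$. Equivalently, we determine the leading constants for proper and improper learning of DNF formulas with a given number of terms, and show that they differ.**

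**Contents.** 1 Introduction · 2 Compression and error · 3 Analysis of hard problems · 4 Discussion · A Notation · B Theorems · C Algorithms

## 1 Introduction

Algebraic Machine Learning represents a class of images by a set of atoms in a semilattice [1]. Its algorithms aim at a small representation, so the approach needs a link between size and accuracy. Suppose that $m$ images with $p$ binary pixels, described by $C=2p$ constants, are fitted with $Z$ atoms, and let $\kappa=m/Z$. For a model picked at random among those that fit, the worst-case relationship derived in [1] is

$$\epsilon=\frac{\ln 3}{2}\,\frac{C}{\kappa}=\ln 3\;\frac{p}{\kappa}.\tag{1}$$

A correction for row and column symmetries, also given there, does not change the leading constant. Later work estimated the error of individual atoms from their training history [2] and tested the method on many datasets [3].

The images rejected by $Z$ atoms form a $Z$-term DNF, so general learning theory also applies. Occam's razor makes Equation (1) a rigorous upper bound to leading order [4]. A randomized vote over all models reduces $\ln3$ to $\frac12\log_23$ [5]. The VC dimension is about $Zp$ for subexponential $Z$, and the classical lower bound then gives the constant $1/(2e)$ [6, Chapter 14]. The general bound of VC dimension divided by $m$ [7] is known to be asymptotically attained by some classes [8], but is weaker here. For some classes, learners that must output a member of the class need more examples than unrestricted learners [9]. For DNF both kinds have error of order $p/\kappa$, and to our knowledge neither constant has been determined.

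We determine both. In units of $p/\kappa$, and in the ranges given in **Section 2**, the comparison is:

| Output of the learner | General lower bound | General upper bound | This paper |
|---|---|---|---|
| One model with $Z$ atoms | $1/(2e)\approx0.18$ | $\ln3\approx1.10$ | $\ln 2\approx0.69$ |
| Any prediction rule | $1/(2e)\approx0.18$ | $\frac12\log_23\approx0.79$ | $1/2$ |

The upper bounds are largely assembled from known tools, which we credit as they appear. The main work is in the two matching lower bounds.

## 2 Compression and error

### 2.1 A toy problem illustrating the cost of an atom

Take $2\times2$ images and an atom contained in the black constants of the two bottom pixels. Four images miss this atom, those with a white bottom row. We say that the atom *rejects* them. They form a subcube in which the bottom pixels are *fixed* and the top pixels are *free*.

Each pixel can be free, fixed to black or fixed to white, so there are $3^4=81$ atoms. This count is the origin of $\ln 3$ in Equation (1). However, if we know one image that the atom rejects, we only need to say which pixels are free. That leaves $2^4=16$ choices.

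An atom that is needed to fit the training set rejects one of its negative examples. We need not even say which one, because a decoder can take the first negative example that is not yet rejected (**Algorithm 1**). A needed atom therefore costs $p$ bits.

Describing a classifier by training examples and a message is the idea of sample compression [10, 11]. Its usual form pays an extra $\ln(e\kappa)$ per atom to name the examples. We avoid this term with the block argument for stable compression from [9].

### 2.2 Elements of the problem

We identify an atom with the subcube of $\{0,1\}^p$ that it rejects. As in [1], we leave out atoms contained in both constants of a pixel, since they reject nothing. A *model* is a set of atoms. It classifies an image as negative if some atom rejects it, and as positive otherwise.

The $m$ training images and the test image are independent draws from a distribution $D$. They are labeled by a target model $f$ with at most $Z$ atoms. A learner may be randomized and knows $p$ and $Z$. Its *worst-case error* is its probability of misclassifying the test image, maximized over $f$ and $D$. We study three quantities:

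- $\epsilon_{\rm pick}$, the worst-case error of picking uniformly among the models with at most $Z$ atoms that are consistent with the training set;
- $\epsilon_{\rm one}$, the least worst-case error of a learner that outputs a model with at most $Z$ atoms, consistent or not;
- $\epsilon_{\rm any}$, the least worst-case error of any learner.

Clearly $\epsilon_{\rm any}\le\epsilon_{\rm one}\le\epsilon_{\rm pick}$.

### 2.3 Using one atomization

A randomly picked model can contain atoms that are not needed, and the description of Section 2.1 does not cover them. We control them separately and obtain, for all $Z$ and $m$ (**Theorem 2**),

$$\epsilon_{\rm pick}\le\frac{p\ln2+O(\sqrt{p\ln p})}{\kappa}.\tag{2}$$

No other way of choosing a model improves the constant (**Theorem 5**). If $Z\to\infty$, $\log Z=o(p)$ and $\kappa/(p\log Z)\to\infty$, then

$$\epsilon_{\rm one}\sim\epsilon_{\rm pick}\sim\frac{\ln2}{2}\,\frac C\kappa .\tag{3}$$

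### 2.4 Using several atomizations

Voting among ten atomizations reduced the error in the experiments of [1]. We can compute the most that any such method can gain in the worst case. Let $H$ be the binary entropy in bits and put

$$\theta=\max\Big\{\frac12,\frac{\log_2 Z}{p}\Big\},\qquad L=p\,H(\theta).$$

If $Z\to\infty$ and $Z\le2^{2p/3}$ then, uniformly in $m$ (**Theorems 3 and 7**),

$$\epsilon_{\rm any}\sim\frac12\min\Big\{1,\frac L\kappa\Big\}.\tag{4}$$

For $Z\le2^{p/2}$ we have $L=p$. Coin tossing is then asymptotically optimal while $\kappa\le p$. From that point on the optimal error is asymptotically $C/(4\kappa)$, and the weighted vote of **Algorithm 2** attains it. The voting rule comes from prediction with expert advice [5, 12], stopped at a random time as in [13].

## 3 Analysis of hard problems

Both lower bounds use many independent copies of a problem with a constant number $M$ of atoms. Following [14], we add uninformative images until each copy receives slightly fewer examples than it needs.

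### 3.1 A problem that is hard for one model

The free pixels of $M$ atoms can be written as the rows of a binary matrix. Suitable positive images forbid $k$ given entries of a row from all being one. Suitable negative images forbid $k$ given entries of a column from all being zero. By convexity, every matrix violates at least a fraction $2^{-k}$ of these constraints.

We draw examples only from the constraints satisfied by a hidden matrix. A model can then have error much below $2^{-k}$ only if its violations coincide with those of the hidden matrix. **Theorem 4** shows that they rarely coincide until there are about $2^k\ln2$ examples per matrix entry. Additional images force the learner to arrange its atoms in matrix form.

Constraints have been turned into DNF examples to prove computational hardness [15], and our comparison of planted and unplanted constraints follows [16]. The bound here holds without any limit on computation.

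### 3.2 A problem that is hard for every learner

In the second problem each image activates a random subset of the $M$ atoms, chosen so that about half of the images are negative. The target contains about $L$ bits per atom. **Theorem 6** shows that the labels remain almost unpredictable until nearly all these bits have been revealed.

This imitates the all-or-nothing transition of group testing [17, 18]. The passage from total entropy to individual predictions is also used in [18, 19]. The added difficulty is that different atoms reject overlapping sets of images. The random activation lets us treat these correlations one atom at a time.

## 4 Discussion

The inverse proportionality between error and compression proposed in [1] holds with a smaller constant, and that constant is sharp. In the range of Equation (3), random picking is an asymptotically optimal way to choose one model. Combining models lowers the worst-case error by a further factor $2\ln2\approx1.39$, and no more.

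These results concern information rather than computation. Neither random picking nor our vote is known to be efficient. However, **Theorem 1** with $s=0$ applies to any consistent model from which unneeded atoms have been removed, including one produced by Sparse Crossing [1].

Some cases remain open. Our lower bounds need $Z\to\infty$, although it may grow arbitrarily slowly. We have not determined $\epsilon_{\rm one}$ at high error or for exponentially many atoms, nor $\epsilon_{\rm any}$ beyond $2^{2p/3}$ atoms. The constants are worst-case and asymptotic, so they do not predict the error on a particular small problem.

## Appendix A Notation

We write $\log$ for the base 2 logarithm and $[n]=\{1,\dots,n\}$. Entropies are in bits. The *free set* of an atom is its set of free pixels, and its *dimension* is the size of that set. The training sequence is $R$, and $\operatorname{err}(h)$ is the $D$-probability that $h$ misclassifies an image.

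We use the standard estimates $\sum_{i\le\delta n}\binom ni\le2^{H(\delta)n}$ for $\delta\le\frac12$, and $\binom n{\lfloor\sigma n\rfloor}=2^{(H(\sigma)-o(1))n}$.

A *code* $c=(E;A_1,\dots,A_r)$ consists of a set $E$ of atoms and a list of sets of pixels, with $|E|+r\le Z$. **Algorithm 1** turns it into a model $h_c(R)$ using at most $Z$ examples, called *anchors*. It has two properties.

**(P1)** Deleting examples that are not anchors does not change $h_c(R)$.

**(P2)** Let $h$ be consistent with $R$, with $|h|\le Z$, and let $E\subseteq h$. There is a code with this $E$ for which the algorithm adds only atoms of $h\setminus E$ and never runs out of listed sets. Its output is consistent with $R$.

The first holds because the algorithm does nothing at other examples. For the second, each time a negative example is not yet rejected, list the free set of an atom of $h$ that rejects it.

## Appendix B Theorems

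Call a consistent model *$s$-lean* if removing any one atom of dimension at least $s$ makes it inconsistent.

**Theorem 1.** *Let $p\ge4$, $\kappa\ge p/2$, and let $s\ge0$ be an integer. For any labeling of the images, with probability at least $1-\delta$, every $s$-lean model $h$ with at most $Z$ atoms satisfies*

$$\operatorname{err}(h)\le\frac{Z\big(p\ln2+(s+1)\ln(p+1)+3\big)+\ln(1/\delta)}{(1-3/p)\,m}.$$

*Proof.* Apply (P2) with $E$ the set of atoms of $h$ of dimension less than $s$. The output is a consistent subset of $h$ containing $E$, so it equals $h$ by leanness. At most $2^p(p+1)^s$ atoms have dimension less than $s$. Each of the $Z$ places in such a code holds one of these atoms, a set of pixels, or nothing. Hence there are at most $(3\cdot2^p(p+1)^s)^Z$ codes to consider.

Divide the positions $1,\dots,m$ into $pZ$ blocks, each of size at most $m/(pZ)+1$. Any $Z$ blocks contain at most $m/p+Z\le3m/p$ positions. By (P1), $h=h_c(R_I)$, where $R_I$ is the part of $R$ in some set $I$ of $Z$ blocks. There are $\binom{pZ}{Z}\le(ep)^Z$ choices of $I$.

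For fixed $c$ and $I$, the model $h_c(R_I)$ is independent of the other examples. The probability that it has error above $\epsilon$ and classifies all of them correctly is at most $e^{-\epsilon(1-3/p)m}$. A union bound over $c$ and $I$ finishes the proof, since $\ln(3e)<3$. ∎

**Theorem 2.** *For $p\ge4$ and all $Z,m\ge1$, Equation (2) holds with an absolute implied constant. The same bound holds for an arbitrary labeling, and for picking among models with exactly $Z$ atoms, if the error is counted as zero when there is no model to pick.*

*Proof.* The bound is trivial if $\kappa<p/2$, so assume otherwise and fix $s\ge1$. Let $\mathcal V$ be the family from which we pick. Let $F$ be the set of atoms that reject no positive training example.

For an atom $\phi$ of dimension at least $s$, let $\mu(\phi)$ be the probability that a test image is positive and rejected by $\phi$. Put $\mu(\phi)=0$ for other atoms, and $\mu(F)=\sum_{\phi\in F}\mu(\phi)$. Call $\phi\in h$ *removable* if $h\setminus\{\phi\}$ is consistent, and let $S(h)$ be the sum of $\mu$ over the removable atoms of $h$.

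From $h\in\mathcal V$, delete atoms of dimension at least $s$, keeping consistency, until an $s$-lean model $g$ remains. Every deleted atom was removable in $h$, so

$$\operatorname{err}(h)\le\operatorname{err}(g)+S(h).\tag{B.1}$$

We claim that

$$\mathbb E[S(h)\mid R]\le2Z\,\mu(F)/|F|,\tag{B.2}$$

with $0/0=0$. If $|F|<2Z$ this follows from $S(h)\le\mu(F)$. Otherwise let $\mathcal V'$ be the family of models obtained by deleting one removable atom from a member of $\mathcal V$. Then $\sum_{h\in\mathcal V}S(h)\le|\mathcal V'|\,\mu(F)$. Adding a new atom of $F$ to a member of $\mathcal V'$ gives a member of $\mathcal V$, and each member arises at most $Z$ times. Thus $|\mathcal V'|(|F|-Z)\le Z|\mathcal V|$, which gives (B.2).

We now use a leave-one-out argument, as in [7]. Draw $m+1$ examples. Let $F^*$ be the set of atoms that reject none of the positive ones, and let $F_i$ be the same set with example $i$ omitted. Let $n_i$ count the atoms of dimension at least $s$ in $F_i\setminus F^*$. By symmetry,

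$$\mathbb E\,\frac{\mu(F)}{|F|}=\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}\frac{n_i}{|F_i|}.$$

An atom of $F_i\setminus F^*$ rejects example $i$ and no other positive example, so these sets are disjoint. Fixing any free pixel of such an atom to the color opposite to that in example $i$ gives an atom of $F^*$. Each atom of $F^*$ arises in this way from at most $p$ atoms. Therefore $s\sum_in_i\le p|F^*|$. Since $F^*\subseteq F_i$, the displayed quantity is at most $p/(sm)$.

Combine this with (B.1) and (B.2), and integrate the tail bound of Theorem 1. We get

$$\kappa\,\mathbb E\operatorname{err}(h)\le\frac{p\ln2+(s+1)\ln(p+1)+4}{1-3/p}+\frac{2p}s .$$

Take $s=\lceil\sqrt{p/\ln p}\,\rceil$. ∎

**Theorem 3.** *For $p\ge2$, $Z\le2^{2p/3}$ and all $m$,*

$$\epsilon_{\rm any}\le\min\Big\{\frac12,\ \frac{L+\log p+O(1)}{2\kappa}\Big\}.$$

*Proof.* A fair coin gives $\frac12$. For the second bound we choose a family of $N\le2^{Z(L+3)}$ codes. If $\theta=\frac12$, take all codes with $E=\emptyset$. There are at most $(2^p+1)^Z$.

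If $\theta>\frac12$, let $E$ contain only atoms of dimension greater than $(1-\theta)p$, and let the listed sets have size at most $(1-\theta)p$. There are at most $2^L$ such sets. To count the atoms, generate one at random by making each pixel free with probability $1-\theta$ and fixing it to each color with probability $\theta/2$. Since $\theta/2\le1-\theta$, each atom of dimension greater than $(1-\theta)p$ has probability at least

$$(1-\theta)^{(1-\theta)p}(\theta/2)^{\theta p}=1/(Z2^L).$$

So there are at most $Z2^L$ of them, and

$$N\le\sum_{j=0}^Z\frac{(Z2^L)^j}{j!}(2^L+1)^{Z-j}\le\big(e(2^L+1)\big)^Z\le2^{Z(L+3)}.$$

Run the weighting of **Algorithm 2** through all $m$ examples. Apply (P2) to the target, with $E=\emptyset$ in the first case and $E$ its atoms of dimension greater than $(1-\theta)p$ in the second. This gives a code in the family that errs only at its anchors. The total weight therefore starts at $N$ and ends at no less than $p^{-Z}$.

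At each step $a_++a_-=1+1/p$, so

$$\log\frac1{a_+}+\log\frac1{a_-}\ge2-2\log(1+1/p).$$

If the true label is $y$, the probability of a mistake is thus at most $\log(1/a_y)/(2-2\log(1+1/p))$. The product of the factors $a_y$ over all steps is the ratio of final to initial weight. Hence the expected number of mistakes is at most

$$\frac{\log N+Z\log p}{2-2\log(1+1/p)}\le\frac Z2\big(L+\log p+O(1)\big).$$

The algorithm uses a uniformly random step, with the test image in place of the next example. Its error is the expected number of mistakes divided by $m$. ∎

For the next theorem, consider binary $M\times q$ matrices. A *row clause* names a row and a sequence of $k$ columns, and is violated when all the named entries are one. A *column clause* names a column and a sequence of $k$ rows, and is violated when all the named entries are zero. Repetitions are allowed.

Let $Q$ choose one of the two kinds with equal probability, and then a uniform clause of that kind. Write $V(B)$ for the set of clauses violated by $B$, and put $\tau=2^{-k}$. If $B$ has a fraction $\beta$ of ones, convexity gives

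$$Q(V(B))\ge\tfrac12\big(\beta^k+(1-\beta)^k\big)\ge\tau.\tag{B.3}$$

A matrix $T$ is *balanced* if every row and every column is half ones. In that case $Q(V(T))=\tau$. Let $Q_T$ be $Q$ conditioned on the complement of $V(T)$.

**Theorem 4.** *For every $\gamma\in(0,\frac14)$ there are $k$ and an even $M$ such that the following holds for all large multiples $q$ of $\binom M{M/2}$. Let $T$ be a uniform balanced matrix. Let $\omega$ consist of $t\le(1-\gamma)Mq\ln2/\tau$ independent clauses from $Q_T$. Any matrix $B$ computed from $\omega$ and independent randomness satisfies*

$$\mathbb E\,Q\big(V(B)\setminus V(T)\big)\ge(1-\gamma)\tau .$$

*Proof.* Put $\xi=\gamma^3/16$. Choose, in this order:

- $\delta\in(0,\frac12)$ with $H(\delta)\le\xi/4$;
- $k$ with $(1-\delta)^k\le\xi/4$ and $(1-\gamma)/(1-\tau)^2\le1-\gamma/2$;
- an even $M$ with $(2+\log(M+1))/M\le\xi/4$.

*Large overlaps are rare.* For balanced $T$ and $U$ define the overlap

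$$z(T,U)=Q\big(V(T)\cap V(U)\big)/\tau\in[0,1].$$

Choose a uniform row or a uniform column, with equal probability, and let $a$ be the fraction of its entries on which $T$ and $U$ agree. Their common ones and their common zeros each fill a fraction $a/2$ of it. Hence $z(T,U)=\mathbb E\,a^k$.

If $z(T,U)\ge\zeta$, then $a\ge1-\delta$ on at least a fraction $\zeta-\xi/4$ of the rows or of the columns. For $q\ge M$ there are at most $2^{2q}$ choices for this set of rows or columns. Given $T$, the number of such $U$ is therefore at most

$$2^{2q}\,2^{(1-\zeta+\xi/4+H(\delta))Mq}.$$

A matrix in which each of the $\binom M{M/2}$ balanced columns occurs equally often is balanced. The number of these matrices is a largest multinomial coefficient, so it is at least $(2^M/(M+1))^q/(q+1)^{2^M}$. For large $q$, a uniform balanced $U$ independent of $T$ thus satisfies

$$\Pr[z(T,U)\ge\zeta]\le2^{-(\zeta-\xi)Mq}.\tag{B.4}$$

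*Large overlaps remain rare after training.* Let $\Lambda(\omega)$ be the fraction of balanced matrices that violate no clause of $\omega$, divided by $(1-\tau)^t$. The law of $\omega$ has density $\Lambda$ with respect to $Q^t$, so

$$\Pr[\Lambda<2^{-\xi Mq}]\le2^{-\xi Mq}.$$

Given $\omega$, the matrix $T$ is uniform among the balanced matrices that violate no clause of $\omega$. Let $T'$ be an independent draw from this conditional law.

For fixed $T$ and $U$ with overlap $z$, the probability that $U$ violates no clause of $\omega$ is $\big((1-2\tau+\tau z)/(1-\tau)\big)^t$. Moreover,

$$\Big(\frac{1-2\tau+\tau z}{(1-\tau)^2}\Big)^t\le\exp\frac{t\tau z}{(1-\tau)^2}\le2^{(1-\gamma/2)zMq}.$$

Summing over the possible values $U$ of $T'$ gives

$$\Pr\Big[z(T,T')\ge\frac{\gamma^2}2,\ \Lambda\ge2^{-\xi Mq}\Big]\le2^{\xi Mq}\,\mathbb E_{T,U}\Big[\mathbf 1_{z\ge\gamma^2/2}\,2^{(1-\gamma/2)zMq}\Big].$$

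Split the range of $z$ into at most $1+1/\xi$ intervals $[\zeta,\zeta+\xi)$ with $\zeta\ge\gamma^2/2$. By (B.4), each contributes at most $2^{(3\xi-\gamma\zeta/2)Mq}\le2^{-\xi Mq}$ to the right side. Hence $\mathbb E\,z(T,T')\le\gamma^2$ for large $q$, uniformly in $t$.

*No matrix locates the violations of $T$.* For a clause $c$ let $v(c)=\Pr[c\in V(T)\mid\omega]$. Averaging over $\omega$ and $c\sim Q$,

$$\mathbb E\,v(c)^2=\tau\,\mathbb E\,z(T,T')\le\gamma^2\tau .$$

Since $v\le\gamma/2+v^2/(2\gamma)$, Equation (B.3) gives

$$\mathbb E\,Q\big(V(B)\setminus V(T)\big)=\mathbb E\big[\mathbf 1_{c\in V(B)}(1-v(c))\big]\ge\Big(1-\frac\gamma2\Big)\tau-\frac\gamma2\,\tau .$$

This is the claimed bound. ∎

**Theorem 5.** *If $Z\to\infty$, $\log Z=o(p)$ and $\kappa/(p\log Z)\to\infty$, then $\epsilon_{\rm one}\ge(\ln2-o(1))\,p/\kappa$.*

*Proof.* Fix $\gamma\in(0,\frac14)$ and take $k$ and $M$ from Theorem 4. Put $n=\lfloor Z/M\rfloor$ and $b=\lceil\log n\rceil+1$. Let $q$ be the largest multiple of $\binom M{M/2}$ not exceeding $p-b-M$, so $q\sim p$.

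We use $b$ *address* pixels, $M$ *selector* pixels and $q$ *data* pixels. The other pixels are always white and can be ignored. Write an image as $(u,w,y)$, where $u\in\{0,1\}^b$ is its address and $w\subseteq[M]$ and $y\subseteq[q]$ are its black selector and data pixels.

*The target.* Choose distinct addresses $u_1,\dots,u_n$ of even weight, and independent uniform balanced matrices $T_1,\dots,T_n$. The target has an atom for each $(i,j)\in[n]\times[M]$. It rejects $(u,w,y)$ when $u=u_i$, $j\in w$, and row $j$ of $T_i$ has ones throughout $y$. All images at odd-weight addresses are positive.

We represent a clause by the pair $(w,y)$ of the sets of rows and columns it names. At address $u_i$, a row clause outside $V(T_i)$ is positive and a column clause outside $V(T_i)$ is negative. The *guards* are the $M+1$ pairs $(\emptyset,\emptyset)$ and $(\{j\},\emptyset)$. At $u_i$ the first is positive and the others are negative.

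*The distribution.* Put $t_0=(1-2\gamma)Mq\ln2/\tau$ and $\eta=nt_0/m$. Then $\eta=O(p/\kappa)\to0$. Draw $i$ uniformly, and obtain $u'$ by flipping a uniform bit of $u_i$. With probability $\eta$, output a *planted* example, which is a clause from $Q_{T_i}$ at address $u_i$. Otherwise output, with equal probabilities,

- a uniform guard at $u_i$,
- a uniform guard at $u'$, or
- a clause from $Q$ at $u'$.

These three kinds of labeled example are independent of the matrices.

*The form of a good model.* Let $h$ be the output of the learner. Probabilities below include the matrices, the training set, the learner's randomness and a uniform index $i$. We may assume that the average error is at most $p/\kappa$, since otherwise we are done. The error on each of the three unplanted kinds is then $O(p/\kappa)=o(1/b)$.

Call an atom *wide* if it has a free address pixel. If a wide atom rejects $(u_i,w,y)$, it also rejects $(u',w,y)$ for at least one of the $b$ choices of $u'$, and this is an error. Since $M$ is fixed, we conclude:

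**(a)** With probability $1-o(1)$, $h$ is correct on every guard at $u_i$ and no wide atom of $h$ rejects any of them.

**(b)** A clause from $Q$ placed at $u_i$ is rejected by a wide atom of $h$ with probability $o(1)$.

Let $N_i$ count the atoms of $h$ whose address is fixed to $u_i$. In event (a), each guard $(\{j\},\emptyset)$ is rejected by such an atom $\phi_j$. This atom does not reject $(\emptyset,\emptyset)$, so its selector $j$ is fixed to black, and it rejects no other guard. Thus $N_i\ge M$ with probability $1-o(1)$. Also $\mathbb EN_i\le Z/n=M+o(1)$. It follows that $N_i=M$ with probability $1-o(1)$.

When event (a) holds and $N_i=M$, let row $j$ of $B_i$ indicate the free data pixels of $\phi_j$. Its other data pixels are fixed to white. In the remaining cases put $B_i=0$.

*The error.* Suppose that event (a) holds and $N_i=M$, and place a clause of $V(B_i)\setminus V(T_i)$ at $u_i$. If it is a row clause, it is positive but some $\phi_j$ rejects it. If it is a column clause, it is negative but no $\phi_j$ rejects it, so $h$ errs unless a wide atom rejects it. Since $Q_{T_i}\ge Q$ outside $V(T_i)$, statement (b) shows that the error on planted examples is at least

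$$\mathbb E\,Q\big(V(B_i)\setminus V(T_i)\big)-o(1).$$

The number of planted training examples at $u_i$ is binomial with mean $t_0\to\infty$. It is therefore at most $(1-\gamma)Mq\ln2/\tau$ with probability $1-o(1)$. Given their positions in $R$, the other examples are independent of these examples and of $T_i$. Theorem 4 bounds the last display below by $(1-\gamma)\tau-o(1)$.

The error averaged over the matrices is therefore at least

$$\eta\big((1-\gamma)\tau-o(1)\big)=\big((1-\gamma)(1-2\gamma)-o(1)\big)\,\frac{p\ln2}\kappa .$$

Some fixed choice of matrices attains at least the average. Finally, $\gamma$ is arbitrary. ∎

**Theorem 6.** *Fix $\sigma\in(0,\frac12]$ and $\gamma\in(0,\frac14)$. There are $k$ and $M$ such that, for all large $q$, some distribution on pairs $(w,y)$, with $w\subseteq[M]$ and $y$ a $k$-subset of $[q]$, has the following property.*

*Let $A=(A_1,\dots,A_M)$ be independent uniform subsets of $[q]$ of size $d=\lfloor\sigma q\rfloor$. Call $(w,y)$ negative if $y\subseteq A_j$ for some $j\in w$, and positive otherwise. Any rule given $t\le(1-\gamma)H(\sigma)Mq$ independent labeled pairs misclassifies a new pair with probability at least $\frac12-\gamma$.*

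*Proof.* Put $\rho=\binom dk/\binom qk$, which tends to $\sigma^k$, and $K=M\rho$. Choose, in this order:

- $\xi>0$ with $1-3\xi/\gamma\ge H(\frac12-\gamma)$;
- $\delta\in(0,\frac12)$ with $H(\delta)<\gamma H(\sigma)/4$;
- $k$ with $(1-\delta)^k\le\xi H(\sigma)/8$;
- $M$ such that $K\ge\max\{4/\gamma,16/\xi^2\}$ for all large $q$.

Let $y$ be uniform. Independently, let $w$ contain each $j$ independently with probability $1-2^{-1/K}$. Draw a sequence $X$ of $N=\lfloor(1-\gamma/2)H(\sigma)Mq\rfloor$ pairs, with labels $Y=Y(A)$. We first prove

$$H(Y\mid X)\ge(1-\xi)N.\tag{B.5}$$

*Agreement of two targets.* Fix $y$ and two tuples $A$ and $A'$. Let $J=\{j:y\subseteq A_j\}$, define $J'$ in the same way, and put

$$\alpha=|J|/K,\qquad\alpha'=|J'|/K,\qquad r=|J\cap J'|/K.$$

Over the choice of $w$, the two labels are positive with probabilities $2^{-\alpha}$ and $2^{-\alpha'}$, and both are positive with probability $2^{-\alpha-\alpha'+r}$. With $x=2^{1-\alpha}$ and $x'=2^{1-\alpha'}$, this gives

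$$2\Pr_w[\text{labels agree}]=1+(1-x)(1-x')+xx'(2^r-1).$$

Put $\bar x=2^{|\alpha-1|}$ and $\bar x'=2^{|\alpha'-1|}$. Then $x\le\bar x$ and $|1-x|\le\bar x-1$, and likewise for $x'$. Also $1+(\bar x-1)(\bar x'-1)\le\bar x\bar x'$. Hence

$$\Pr_w[\text{labels agree}]\le2^{-1+r+|\alpha-1|+|\alpha'-1|}.\tag{B.6}$$

*Reduction to one atom.* Let $\Delta(A)$ be the sum of $|\alpha-1|$ over the $N$ pairs. As $|J|$ is binomial with mean $K$, we have $\mathbb E\Delta\le N/\sqrt K\le\xi N/4$. For an independent copy $A'$ define

$$\Psi(X,Y)=\mathbb E_{A'}\big[2^{-\Delta(A')}\mathbf 1_{Y(A')=Y}\big].$$

By Bayes' rule, $\Psi=\Pr[Y\mid X]\cdot\mathbb E[2^{-\Delta(A)}\mid X,Y]$. Jensen's inequality gives

$$H(Y\mid X)\ge-\mathbb E\log\Psi-\mathbb E\Delta .$$

Let $n_j$ count the pairs with $y\subseteq A_j\cap A'_j$. The sum of $r$ over all pairs is $\sum_jn_j/K$. Keep $A$ and the sets $y$ fixed, and average over the sets $w$. By (B.6) and the independence of the $A'_j$,

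$$\mathbb E_w\Psi\le2^{-N+\Delta(A)}\prod_{j=1}^M\mathbb E_{A'_j}2^{n_j/K}.$$

Apply Jensen's inequality to the average over $w$, and then to each factor separately. We obtain

$$H(Y\mid X)\ge N-2\,\mathbb E\Delta-M\log\mathbb E\,2^{n_1/K}.\tag{B.7}$$

*The estimate for one atom.* Put $z=|A_1\cap A_1'|/d$. A uniform $y$ lies in $A_1\cap A_1'$ with probability at most $\rho z^k$. Since $K(2^{1/K}-1)\le(1+1/K)\ln2$,

$$\mathbb E\big[2^{n_1/K}\mid A_1,A_1'\big]\le\exp\big((2^{1/K}-1)N\rho z^k\big)\le2^{\lambda z^k},$$

where $\lambda=(1+1/K)N/M\le(1-\gamma/4)H(\sigma)q$.

If $z>1-\delta$, the two sets differ in at most $\delta q$ elements. This has probability at most $2^{H(\delta)q}/\binom qd$, which is at most $2^{-\lambda}$ for large $q$. Therefore

$$\mathbb E\,2^{n_1/K}\le1+2^{q(1-\delta)^k}.$$

Since $N\ge H(\sigma)Mq/2$, the last term of (B.7) is at most $M+Mq(1-\delta)^k\le\xi N/2$ for large $q$. This proves (B.5).

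*From entropy to error.* Let $g_t$ be the entropy of the label of a new pair, given that pair and $t$ labeled pairs. By symmetry, and because conditioning reduces entropy, $1\ge g_0\ge g_1\ge\cdots$. The pairs are independent of $A$, so the chain rule and (B.5) give $\sum_{t<N}(1-g_t)\le\xi N$.

For $t\le(1-\gamma)H(\sigma)Mq$ and large $q$ we have $N-t\ge\gamma N/3$. Thus

$$g_t\ge1-\frac{\xi N}{N-t}\ge1-\frac{3\xi}\gamma\ge H\Big(\frac12-\gamma\Big).$$

By Fano's inequality for a binary label, a rule with error $\epsilon$ has $H(\epsilon)\ge g_t$. Hence $\epsilon\ge\frac12-\gamma$. ∎

**Theorem 7.** *If $Z\to\infty$ and $Z\le2^{2p/3}$ then, uniformly in $m$,*

$$\epsilon_{\rm any}\ge\big(\tfrac12-o(1)\big)\min\{1,L/\kappa\}.$$

*Proof.* Consider any sequence of parameters $p,Z,m$. Passing to subsequences, we may assume that $\theta\to\theta_0\in[\frac12,\frac23]$. Fix $\gamma\in(0,\frac14)$ and apply Theorem 6 with $\sigma=1-\theta_0-\gamma$. Use $M$ selector pixels and $q=p-M$ data pixels, and put $n=\lfloor Z/M\rfloor$.

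Address pixels would be too costly for exponentially many atoms, so we separate the copies by random translations. Draw independent uniform centers $c_1,\dots,c_n\in\{0,1\}^q$, and independent tuples $A^{(1)},\dots,A^{(n)}$ as in Theorem 6. Atom $(i,j)$ rejects the images whose selector $j$ is black and whose data agree with $c_i$ outside $A^{(i)}_j$. In copy $i$, the pair $(w,y)$ is represented by the image with black selectors $w$ and with data obtained from $c_i$ by flipping the pixels in $y$.

Call $i$ *spoiled* if one of its atoms rejects an image whose data lie within Hamming distance $k$ of some $c_l$ with $l\ne i$. A union bound gives

$$\Pr[i\text{ is spoiled}]\le Mn\,(q+1)^k\,2^{d-q}\le2^{-(\gamma-o(1))p}.$$

The target consists of the atoms of all unspoiled copies, at most $Z$ in total. Its atoms from one copy never reject an image of another copy. The labeling of copy $i$ therefore depends only on the centers and on $A^{(i)}$. It is the labeling of Theorem 6 unless $i$ is spoiled.

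Put $t_0=(1-2\gamma)H(\sigma)Mq$ and $\eta=\min\{1,nt_0/m\}$. With probability $\eta$, the distribution $D$ chooses a uniform copy and a pair as in Theorem 6. Otherwise it outputs the all-white image, which is always positive.

Condition on the test image coming from copy $i$. Replace all training and test labels in that copy by those of Theorem 6. This changes the experiment with probability $o(1)$. The number of training examples from copy $i$ is binomial with mean at most $t_0$. By Chebyshev's inequality, it is at most $(1-\gamma)H(\sigma)Mq$ with probability $1-o(1)$. Given the positions of these examples, the centers and all other labeled examples are independent of $A^{(i)}$ and of the pairs drawn in copy $i$. By Theorem 6, the learner errs with probability at least $\frac12-\gamma-o(1)$.

Some fixed centers and tuples therefore give error at least $\eta(\frac12-\gamma-o(1))$. Finally,

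$$\frac{nt_0}m=(1-2\gamma-o(1))\,\frac{H(\sigma)\,p}\kappa,$$

and $H(\sigma)\to H(\theta_0)$ as $\gamma\to0$. ∎

## Appendix C Algorithms

**Algorithm 1: decode $c=(E;A_1,\dots,A_r)$ on a training sequence**

1. Start with the model $E$ and read the examples in order.
2. At each negative example not rejected by the current model, take the next unused set $A_i$, if there is one. Add the unique atom that rejects this example and has free set $A_i$. Mark the example as an anchor.
3. Return the final model $h_c(R)$.

**Algorithm 2: weighted vote over a family of codes**

1. Draw $t$ uniformly from $\{0,\dots,m-1\}$ and give every code weight $1$. Write $R_i$ for the first $i$ examples.
2. For $i=1,\dots,t$, divide by $p$ the weight of each code $c$ for which $h_c(R_{i-1})$ misclassifies example $i$.
3. Let $\pi_+$ and $\pi_-$ be the fractions of the total weight on codes for which $h_c(R_t)$ classifies the test image as positive and as negative. Put $a_+=\pi_++\pi_-/p$ and $a_-=\pi_-+\pi_+/p$.
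4. Answer negative with probability $\log(1/a_+)\big/\big(\log(1/a_+)+\log(1/a_-)\big)$, and positive otherwise.

## References

[1] F. Martin-Maroto and G. G. de Polavieja. Algebraic Machine Learning. arXiv:1803.05252, 2018.

[2] F. Martin-Maroto, N. Abderrahaman, D. Méndez, and G. G. de Polavieja. Algebraic Machine Learning: Learning as computing an algebraic decomposition of a task. arXiv:2502.19944, 2025.

[3] D. Méndez, F. Martin-Maroto, and G. G. de Polavieja. Algebraic Machine Learning for small-to-medium datasets is competitive against strong standard baselines. arXiv:2605.22155, 2026.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

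[6] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[7] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[8] Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47(3):1257–1261, 2001.

[9] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[10] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[11] M. Marchand and M. Sokolova. Learning with decision lists of data-dependent features. *Journal of Machine Learning Research*, 6:427–451, 2005.

[12] V. Vovk. Aggregating strategies. *COLT*, 1990.

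[13] D. P. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3):551–573, 1995.

[14] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

[15] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. *COLT*, 2016.

[16] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[17] L. V. Truong, M. Aldridge, and J. Scarlett. On the all-or-nothing behavior of Bernoulli group testing. *IEEE Journal on Selected Areas in Information Theory*, 1(3):669–680, 2020.

[18] J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.

[19] D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.
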